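# TANGENT CONE EFFICIENCY BOUNDS UNDER CONCAVITY AND MONOTONICITY: AN IMPOSSIBILITY THEOREM FOR ARBITRARY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X'\beta+f(Z)+U$, where $U$ is Gaussian, $Z\in\mathbb R^q$, and $f$ is a $C^2$ function known to be concave, or known to be monotone. We assume that the covariates are bounded, that $Z$ has a density bounded above and below on a convex support, that $E(X|Z)$ is $C^2$, and that $E\,\mathrm{Var}(X|Z)$ is nonsingular. For a contrast $a'\beta$, let $V_0$ be the usual semiparametric bound and $V(f)$ the bound obtained by projecting onto the tangent cone at $f$. Suppose that the gain $\Delta(f)=V_0-V(f)$ is positive for some $f$. Tripathi showed that regular estimators cannot realize this gain, and asked whether non-regular ones can. We prove that no estimator attains $V(f)$ at all parameters with $\Delta(f)>0$. If $q\ge2$, every estimator gains nothing at some fixed $C^\infty$ function whose $\Delta(f)$ exceeds a positive constant not depending on the estimator. If $q=1$, one estimator realizes any prescribed fraction less than one of the gain at every $f$, and we find the exact limit. Forgoing only the fraction $e^{-K/\Delta(f)}$ wherever $\Delta(f)>0$, with $K>0$, forces asymptotic risk at least $V_0+2K$ at some fixed parameter, and $V_0+2K$ is achievable.

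*Key words and phrases.* Non-regular estimators, partially linear model, shape restrictions, superefficiency, tangent cones.

## 1. Introduction

This paper asks how much concavity or monotonicity of the unknown function in a partially linear model can help in estimating the slope, when no regularity is demanded of the estimator.

At a boundary point $f$ of the shape restricted class, the directions in which $f$ can move form a proper cone. Projecting the score onto this cone gives a variance bound $V(f)$ that can be far below the usual bound $V_0$. The impossibility theorem of Tripathi (1997, Theorem 4.1) says that no regular estimator attains the smaller bound; see also Tripathi (2000). The discussion following that theorem poses the construction of a non-regular estimator attaining it as an open problem.

We show that, for concavity and for monotonicity, no such estimator exists. Under Assumption 2.1, and provided $V(f)<V_0$ for some $f$, we obtain three results.

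1. Every estimator misses the cone bound at some fixed $C^\infty$ function with $V(f)<V_0$ (Theorem 4.1).
2. If $Z$ has two or more coordinates, every estimator has risk at least $V_0$ at some fixed $C^\infty$ function whose cone bound is below $V_0$ by an amount not depending on the estimator (Theorem 4.2).
3. If $Z$ is scalar, risk at most $V(f)+\eta(\Delta(f))$ at every parameter is possible if and only if $x\log(1/\eta(x))\to0$ as $x\downarrow0$. Here $\eta(0)=0$, and both $\eta(x)$ and $x-\eta(x)$ are nondecreasing. When the condition fails, we compute the exact excess risk that must be paid elsewhere (Theorem 5.1).

Section 2 sets up the model and Section 3 gives two examples. Sections 4 and 5 state the results.

Earlier work on tangent cones either restricts the estimator or evaluates it along parameters that move with the sample size. The convolution and local minimax theorems for convex cones give the bound of the linear span (van der Vaart 1989; 1998, Theorems 25.20 and 25.21). The closest work is Rieder (2002). He shows that the cone projection governs one-sided tests and confidence limits, that the optimal procedures can have unbounded local bias, and that the two-sided cone bound is out of reach for asymptotically median unbiased estimators. Leeb and Pötscher (2008) show that sparse estimators have unbounded maximal scaled risk. None of these results excludes an estimator that attains the cone bound at each fixed parameter, and for a finite dimensional cone such an estimator can exist (Example 3.1). Shape constrained least squares estimators of finite dimensional parameters are studied by Huang (2002) and Kuchibhotla, Patra and Sen (2023).

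Several of our tools are borrowed. Averaging over the parameter to control superefficiency goes back to Le Cam (1953). Passing from moving parameters to one fixed parameter, by a limiting construction or by category, is done in other problems by Ritov and Bickel (1990), Putter and van Zwet (1996) and Pfanzagl (2003). The $\chi^2$ bound for Gaussian mixtures is standard (Ingster and Suslina 2003). Our estimator uses the limited translation rule of Efron and Morris (1971), which Bickel (1984) and Armstrong, Kline and Sun (2024) apply to nested models. The logarithmic cost of doing very well at one point appears in Bickel (1983) and Brown and Low (1996).

We treat i.i.d. data with Gaussian errors. Tripathi's theorem covers any convex cone, whereas ours concern the two cones named above; Example 3.1 shows that some restriction on the cone is necessary. Proofs are in the appendices.

## 2. The Partially Linear Model

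We observe $n$ independent copies of $(X,Y,Z)$, where
$$Y=X'\beta+f(Z)+U .$$

**Assumption 2.1.**

(i) $U\sim N(0,\sigma^2)$ is independent of $(X,Z)$, and $\sigma^2>0$ is known. The slope $\beta$ ranges over a nonempty open set $B\subset\mathbb R^p$.

(ii) $X$ is bounded. $Z$ takes values in a compact convex set $\mathcal Z\subset\mathbb R^q$ with nonempty interior, on which its density is bounded away from zero and infinity. If $q=1$, then $\mathcal Z=[0,1]$.

(iii) $m(z)=E(X|Z=z)$ is $C^2$ on $\mathcal Z$, and $\Sigma=E\,\mathrm{Var}(X|Z)$ is positive definite.

(iv) $f\in\mathcal F$. Either $\mathcal F$ is the set of $C^2$ functions nonincreasing in each coordinate, and we put $k=1$; or it is the set of concave $C^2$ functions, and we put $k=2$.

The law of $(X,Z)$ is fixed throughout. The lower bounds allow the estimator to know it, and the estimator of Section 5 does not use it.

**Notation 2.1.** The norm and inner product of $L^2=L^2(P_Z)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. "Smooth" means $C^\infty$. The parameter of interest is $a'\beta$ for a fixed $a\neq0$. For $h\in\mathbb R^p$, $g\in L^2$ and nonempty $\mathcal G\subset L^2$, put
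$$J(h,g)=E\{X'h+g(Z)\}^2=h'\Sigma h+\|m'h+g\|^2,$$
$$\mathcal V(\mathcal G)=\frac{\sigma^2}{\inf\{J(h,g):a'h=1,\ g\in\mathcal G\}} .$$
Finally, let $h_0=\Sigma^{-1}a/(a'\Sigma^{-1}a)$, $J_0=h_0'\Sigma h_0$ and $\mu=m'h_0$.

**Definition 2.1 (The Two Bounds).** Let $T(\mathcal F,f)=\{\lambda(\tilde f-f):\lambda\ge0,\ \tilde f\in\mathcal F\}$. The regular bound, the cone bound and the gain are
$$V_0=\mathcal V(L^2)=\sigma^2a'\Sigma^{-1}a,\qquad V(f)=\mathcal V(T(\mathcal F,f)),\qquad \Delta(f)=V_0-V(f)\ge0 .$$

**Remark 2.1.** Closing the cone in $C^2$ or in $L^2$ does not change $V(f)$. For $p=a=1$, the bounds $V_0$ and $V(f)$ are Tripathi's $i_1^{-1}$ and $i_2^{-1}$, and his Condition 4.1 reads $\Delta(f)>0$. For $p>1$ we work with one contrast at a time, which avoids an infimum of matrices.

**Definition 2.2 (Asymptotic Risk).** An estimator is any sequence $\hat\theta_n$ of measurable, possibly randomized, real functions of the sample. With $\ell_M(x)=\min(x^2,M)$ for positive integers $M$, put
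$$R_{n,M}(\beta,f)=E_{\beta,f}\,\ell_M\big(\sqrt n(\hat\theta_n-a'\beta)\big),\qquad R(\beta,f)=\sup_M\limsup_{n\to\infty}R_{n,M}(\beta,f).$$

The parameter is held fixed as $n$ grows. If $\sqrt n(\hat\theta_n-a'\beta)$ has a limit law, then $R$ is its second moment. For a centered normal limit, $R$ is therefore the asymptotic variance. A lower bound on $R$ also bounds the upper limit of $n$ times the mean squared error.

## 3. Prelude: Two Examples

**Example 3.1 (Regularity Cannot Always Be Dropped).** Take Tripathi's Example 3.1, in which $Y=\theta+\lambda Z+U$ with $\lambda\ge0$ and $\sigma=1$. Use the sample mean of $Y$ when the least squares slope is below $n^{-1/4}$, and the least squares intercept otherwise. For $\lambda>0$ this estimator has the usual asymptotic variance, which equals the cone bound. For $\lambda=0$ it has asymptotic variance $1$, which is at most the cone bound. So a single non-regular estimator meets the cone bound at every parameter.

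**Example 3.2 (The Gain Can Be Large).** Let $k=2$ and $p=a=\sigma=1$. Let $Z$ be uniform on $[0,1]^q$ and $X=-cZ_1^2+X_0$, where $X_0$ is bounded, independent of $Z$, centered and of unit variance. Then $V_0=1$. If $f$ does not depend on $z_1$, every tangent direction is concave in $z_1$. The best concave approximation to $z_1^2$ in $L^2[0,1]$ is affine, with squared error $1/180$. Hence $V(f)\le(1+c^2/180)^{-1}$, which is arbitrarily small for large $c$.

## 4. The Impossibility Theorems

**Condition 4.1.** $\Delta(f)>0$ for at least one $f\in\mathcal F$.

If this condition fails, the two bounds coincide everywhere.

Call a unit vector $v$ *admissible* if $k=2$, or if $k=1$ and $v$ is a coordinate vector. Let $\mathcal G_v$ be the closed cone of those $g\in L^2$ with $\partial_v^kg\le0$ as a distribution on the interior of $\mathcal Z$. Put $V_v=\mathcal V(\mathcal G_v)$. This is the bound obtained from the shape restriction along the lines parallel to $v$.

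**Lemma 4.1.** *Under Assumption 2.1 the following are equivalent: Condition 4.1 holds; $-\mu\notin\mathcal F$; $V_v<V_0$ for some admissible $v$.*

*Proof.* See Appendix A. □

**Theorem 4.1 (Impossibility for Arbitrary Estimators).** *Let Assumption 2.1 and Condition 4.1 hold. For every estimator there is a smooth $f\in\mathcal F$ with $\Delta(f)>0$ such that $R(\beta,f)>V(f)$ on a set of $\beta\in B$ of positive Lebesgue measure.*

*Proof.* See Appendix D. □

The function $f$ has to depend on the estimator, since least squares with a given $f$ taken as known meets the bound at that $f$. In two or more dimensions a much stronger statement holds.

**Theorem 4.2 (No Guaranteed Gain When $q\ge2$).** *Let Assumption 2.1 hold with $q\ge2$. For every estimator, every admissible $v$ and every $\varepsilon>0$, there is a smooth $f\in\mathcal F$ such that*
$$V(f)\le V_v+\varepsilon\qquad\text{and}\qquad R(\beta,f)\ge V_0\quad\text{for almost every }\beta\in B .$$

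*Proof.* See Appendix B. □

In Example 3.2 with $q\ge2$, every estimator thus has risk at least $1$ at a parameter whose cone bound is at most $(1+c^2/180)^{-1}+\varepsilon$. The level $V_0$ cannot be raised whenever an efficient estimator in the usual sense exists.

The idea is that a local alternative which bends $f$ along every line can be imitated by a random one which bends it more strongly along a small proportion of the lines. The data can hardly tell the two apart, and the second leaves most of the tangent cone restriction in place.

## 5. Attainable Bounds in One Dimension

When $q=1$ there is only one line, and the situation is different.

**Definition 5.1 (Allowance).** An allowance is a function $\eta:[0,\infty)\to[0,\infty)$ such that $\eta(0)=0$ and both $\eta(x)$ and $x-\eta(x)$ are nondecreasing. Its index is
$$K=\limsup_{x\downarrow0}\ x\log\frac1{\eta(x)}\in[0,\infty].$$
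An estimator is *$\eta$-efficient* if $R(\beta,f)\le V(f)+\eta(\Delta(f))$ for all $\beta\in B$ and all $f\in\mathcal F$ with $\Delta(f)>0$.

An allowance is continuous and satisfies $\eta(x)\le x$. The allowances $\varepsilon x$, for $0<\varepsilon\le1$, and $x\exp(-x^{-1/2})$ have index $0$. The allowance $xe^{-K/x}$ has index $K$, and $\eta\equiv0$ has index $\infty$.

**Theorem 5.1 (Exact Price of Approaching the Cone Bound).** *Let Assumption 2.1 and Condition 4.1 hold with $q=1$, and let $\eta$ be an allowance with index $K$.*

*(i) If $K>0$, then for every $\eta$-efficient estimator there is a smooth $f\in\mathcal F$, with $f^{(k)}<0$ except at one point and with $\Delta(f)=0$, such that*
$$R(\beta,f)\ge V_0+2K\quad\text{for almost every }\beta\in B .$$
*If $K=\infty$, the estimator is not $\sqrt n$-consistent at $(\beta,f)$ for almost every $\beta$.*

*(ii) If $K<\infty$, the estimator constructed below is $\eta$-efficient and has $R(\beta,f)\le V_0+2K$ on all of $B\times\mathcal F$.*

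*In particular, some estimator satisfies $R(\beta,f)\le V(f)+\eta(\Delta(f))$ on all of $B\times\mathcal F$ if and only if $K=0$.*

*Proof.* See Appendix D for (i) and Appendix E for (ii). □

Taking $\eta(x)=\varepsilon x$ gives $R(\beta,f)\le V_0-(1-\varepsilon)\Delta(f)$ at every parameter. In this pointwise sense concavity and monotonicity do help when $Z$ is scalar.

**Notation 5.1.** Let $\mathcal P$ be the polynomials of degree less than $k$. The *pieces* of a closed set $A\subset[0,1]$ are its connected components of positive length. Let $L(A)$ be the set of $g\in L^2$ that agree on each piece with some member of $\mathcal P$. Let $A^j$ be the union of the closed dyadic cells of length $2^{-j}$ contained in $A$. Let $S_N$ be the space of functions, not necessarily continuous, that are affine on each dyadic cell of length $2^{-\lceil(\log_2N)/3\rceil}$.

For large $n$ the estimator is built in four steps. It is set to zero if one of the regressions is singular.

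1. Use the first $n_1=\lceil\sqrt n\rceil$ observations to regress $Y$ on $X$ and $S_{n_1}$, obtaining $\hat f$. Put $j_n=\lceil\log_2\log n\rceil$. Let $\hat A$ be the union of the closed dyadic cells of length $2^{-j_n}$ on which the $L^2(dz)$ distance from $\hat f$ to $\mathcal P$ is at most $(\log n)^{-3}$.

2. For a union $A$ of such cells, use the other $N=n-n_1$ observations to regress $Y$ on $X$ and $S_N\cap L(A)$. Let $\hat b(A)$ be the resulting estimate of $a'\beta$, and let $\hat W(A)$ be $n$ times its variance given the covariates.

3. Put $\hat\Delta=\hat W(\emptyset)-\hat W(\hat A)$. Let $\hat\jmath$ be the smallest $j\ge0$ with $\hat W(\hat A^j)\le\hat W(\hat A)+\eta(\hat\Delta)/2$. The value $j=j_n$ always qualifies.

4. Put $H(x)=\{2x\log(4x/\eta(x))\}^{1/2}$ for $x>0$, and $H(0)=0$. Let $\hat\theta_n$ be the point of the interval $\hat b(\emptyset)\pm n^{-1/2}H(\hat\Delta)$ that is closest to $\hat b(\hat A^{\hat\jmath})$.

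Step 3 selects the coarsest description of the flat set that captures nearly all of the estimated gain. Step 4 limits the damage when the selected set is not really flat.

## 6. Conclusion

In the Gaussian partially linear model of Assumption 2.1, giving up regularity does not make the tangent cone bound attainable at all the parameters where it improves on the usual bound. With two or more nonparametric covariates, no positive fraction of the gain can be guaranteed. With one, the bound can be approached to within $\exp\{-o(1/\Delta)\}$ and no closer, in the sense of Theorem 5.1. The positive result concerns risk at fixed parameters. It does not assert a normal limit, or any improvement on the local minimax bound.

## Appendix A. Preliminary Results

*Proof of Lemma 4.1.* If $a'h=1$, then
$$J(h,g)=J_0+(h-h_0)'\Sigma(h-h_0)+\|m'h+g\|^2. \tag{A.1}$$
Hence $\mathcal V(\mathcal G)=V_0$ if and only if $-\mu$ lies in the $L^2$ closure of $\mathcal G$.

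If $-\mu\in\mathcal F$, then $-\mu\in T(\mathcal F,f)$ for every $f$, so Condition 4.1 fails. If $-\mu\notin\mathcal F$, then $\partial_v^k\mu<0$ at some interior point for some admissible $v$. Thus $-\mu\notin\mathcal G_v$ and $V_v<V_0$. Finally, $V_v<V_0$ implies $\Delta(0)>0$, because $T(\mathcal F,0)=\mathcal F\subset\mathcal G_v$. □

For a standard normal $\xi$, put $\rho_M(b,\nu)=E\ell_M(b+\sqrt\nu\,\xi)$. This function is even in $b$ and, by Anderson's inequality, nondecreasing in $|b|$. It tends to $M$ as $|b|\to\infty$, and to $b^2+\nu$ as $M\to\infty$. Since $\ell_M$ is $2\sqrt M$-Lipschitz, $\rho_M$ is Lipschitz in $(b,\sqrt\nu)$.

The risk $R_{n,M}(\beta,f)$ makes sense for every $\beta\in\mathbb R^p$ and every bounded $f$. We write $\bar R^Q_{n,M}(f)$ for its average over $\beta$ in a cube $Q$.

**Lemma A.1.** *Fix $\beta$, bounded functions $f$ and $g$, a vector $h$ with $a'h=1$, and $c>0$. Draw $t$ uniformly from $[-c,c]$, and then draw the sample from $(\beta+th,f+tg)$. Put $D_i=X_i'h+g(Z_i)$, $\hat J=n^{-1}\sum D_i^2$ and*
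$$\hat t=\frac{\sum D_i\{Y_i-X_i'\beta-f(Z_i)\}}{\sum D_i^2},\qquad G_n=\sqrt n(\hat\theta_n-a'\beta-\hat t\,).$$
*Conditionally on covariates with $\hat J>0$,*
$$\Big|E\ell_M\big(\sqrt n(\hat\theta_n-a'\beta-t)\big)-E\rho_M(G_n,\sigma^2/\hat J)\Big|\le\frac{M\sigma}{c\,(n\hat J)^{1/2}} .$$

*Proof.* The variable $\xi_n=\sqrt n(\hat t-t)$ is $N(0,\sigma^2/\hat J)$ and independent of $t$. The least squares residual vector and any randomization are independent of $(t,\xi_n)$. The statistic $G_n$ is a function of these and of $\hat t$.

Given $\xi_n$, the law of $\hat t$ is within total variation $|\xi_n|/(2c\sqrt n)$ of the uniform law on $[-c,c]$. Therefore the law of $(\hat t,\xi_n)$ is within $E|\xi_n|/(c\sqrt n)$ of the product of its marginals. Under that product, $\xi_n$ is independent of $G_n$. The scaled estimation error is $G_n+\xi_n$, and the claim follows. □

In our applications $\hat J\to J(h,g)\ge J_0>0$ in probability, so the event $\hat J=0$ is negligible.

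Give $C^\infty(\mathcal Z)$ the topology of uniform convergence of each derivative, which has a complete metric. Fix a nonempty set $\mathcal S\subset\mathcal F\cap C^\infty$ and constants $c_1,c_2,\dots$. A *request* at $f\in\mathcal S$ consists of an open neighborhood $\mathcal U$ of $f$, a compact cube $Q\subset B$, positive integers $M$ and $n_0$, and $\varepsilon>0$. An *answer* is a function $\tilde f\in\mathcal S\cap\mathcal U$ with
$$\bar R^Q_{n,M}(\tilde f)>c_M-\varepsilon\quad\text{for some }n\ge n_0 .$$

**Lemma A.2.** *Suppose that every request has an answer, and let $f_0\in\mathcal S$. Then requests can be made successively at $f_0,f_1,\dots$ with the following property. Whichever answer $f_j$ is given at $f_{j-1}$, and whichever open set $\mathcal O_j\ni f_j$ is named along with it, the $f_j$ converge in $C^\infty$ to some $f\in\mathcal F\cap\bigcap_j\mathcal O_j$, and*
$$\limsup_nR_{n,M}(\beta,f)\ge c_M\quad\text{for all $M$ and almost every }\beta\in B .$$

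*Proof.* List the pairs $(Q,M)$, where $Q$ has rational vertices, so that each occurs infinitely often. Start with a closed ball $\mathcal B_0$ centered at $f_0$. At step $j$ use the $j$th pair, $n_0=j$, $\varepsilon=1/j$, and the interior of $\mathcal B_{j-1}$ as $\mathcal U$.

For fixed $n$, the map $f\mapsto\bar R^Q_{n,M}(f)$ is continuous, since the Kullback–Leibler divergence between the sample laws at $(\beta,f)$ and $(\beta,\tilde f)$ is $n\|f-\tilde f\|^2/(2\sigma^2)$. So the strict inequality satisfied by $f_j$ holds throughout some closed ball $\mathcal B_j\subset\mathcal B_{j-1}\cap\mathcal O_j$, centered at $f_j$ and of positive radius at most $1/j$.

These balls shrink to a point $f$, which lies in $\mathcal F$ because the shape restriction is closed. Fatou's lemma shows that the average of $\limsup_nR_{n,M}(\cdot,f)$ over each listed cube is at least $c_M$. Lebesgue's differentiation theorem completes the proof. □

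## Appendix B. Proof of Theorem 4.2

Rotate or permute the coordinates so that $v$ is the first coordinate vector. Let $\mathcal S$ consist of the smooth $f\in\mathcal F$ for which there is a $c>0$ such that:

- if $k=1$, $\partial_jf\le-c$ for all $j\ge2$;
- if $k=2$, $x'(\nabla^2f)x\le-c\sum_{j\ge2}x_j^2$ for all $x\in\mathbb R^q$.

This set contains $f_0(z)=-\sum_{j\ge2}z_j^k$. Put $c_M=\rho_M(0,V_0)$.

Fix a request $(\mathcal U,Q,M,n_0,\varepsilon)$ at $f\in\mathcal S$, and fix $\alpha>0$. Steps 1–3 produce an answer that equals $f$ on $\{z_2\in E\}$, where $E\subset\mathbb R$ is closed and $P(Z_2\notin E)\le\alpha$.

*Step 1: a nearly least favorable path.* Choose a smooth $\gamma$ so close to $-\mu$ in $L^2$ that $\rho_M(0,\sigma^2/J(h_0,\gamma))>c_M-\varepsilon/4$. Choose $\tau$ with $M\sigma/(\tau\sqrt{J_0})<\varepsilon/4$. Then choose $\lambda$ so large that
$$\varphi_t=t\gamma-\lambda z_1^k\quad\text{satisfies}\quad\partial_1^k\varphi_t\le-1\quad\text{for }|t|\le\tau .$$
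Let $P_t$ be the sample law at $(\beta+th_0/\sqrt n,\ f+\varphi_t/\sqrt n)$. Apply Lemma A.1 with base function $f-\lambda z_1^k/\sqrt n$ and half-length $\tau/\sqrt n$, and use $\rho_M(G_n,\cdot)\ge\rho_M(0,\cdot)$. For large $n$, uniformly in $\beta$, the risk under $P_t$ averaged over $|t|\le\tau$ exceeds $c_M-\varepsilon/2$.

*Step 2: thinning.* Let $\Omega$ be smooth and 1-periodic, with $\int_0^1\Omega^2=1$, and nonzero on at most a fraction $\alpha/2$ of a period. Put $\omega_l(z)=\Omega(lz_2)^2$. By the Riemann–Lebesgue lemma for periodic functions, $\langle\omega_l-1,\psi\rangle\to0$ for each bounded $\psi$, and $P(\omega_l(Z)\ne0)\le\alpha$ for large $l$.

Let $C_0$ bound $(\omega_l-1)^2\varphi_t^2/\sigma^2$ for all $l$, $z$ and $|t|\le\tau$. Choose an integer $d$ and a number $\kappa>0$ with
$$e^{C_0}/d+e^{2\kappa}-1<(\varepsilon/4M)^2 .$$
The function $\varphi_t^2$ is a quadratic polynomial in $t$ with bounded coefficients. We can therefore choose large indices $l_1<\dots<l_d$ successively so that
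$$\big|E[(\omega_{l_i}-1)(\omega_{l_j}-1)\varphi_t^2]\big|\le\kappa\sigma^2\qquad(i\ne j,\ |t|\le\tau).$$
With probability tending to one, the corresponding sample means, denoted by $\mathbb P_n$, are all at most $2\kappa\sigma^2$.

Put $f_{t,i}=f+\omega_{l_i}\varphi_t/\sqrt n$, and let $P_{t,i}$ be the sample law at $(\beta+th_0/\sqrt n,\ f_{t,i})$. Conditionally on covariates in the event just described,
$$\chi^2\Big(\frac1d\sum_iP_{t,i},\,P_t\Big)=\frac1{d^2}\sum_{i,j}\exp\Big\{\frac{\mathbb P_n[(\omega_{l_i}-1)(\omega_{l_j}-1)\varphi_t^2]}{\sigma^2}\Big\}-1<\Big(\frac{\varepsilon}{4M}\Big)^2 .$$
The conditional total variation distance is thus at most $\varepsilon/(8M)$. The estimand is the same under $P_t$ and $P_{t,i}$. Hence, for large $n$, the risk under $P_{t,i}$ averaged over $(t,i)$ exceeds $c_M-3\varepsilon/4$.

Now average over $\beta\in Q$. Removing the shift $th_0/\sqrt n$ changes this average by $o(1)$. So for every large $n$, some $(t,i)$ has $\bar R^Q_{n,M}(f_{t,i})>c_M-\varepsilon$.

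*Step 3: the shape restriction.* As $n\to\infty$, $f_{t,i}\to f$ in $C^\infty$, uniformly in $(t,i)$. If $k=1$, then $\partial_1(\omega_l\varphi_t)\le0$, and the other partial derivatives of $f_{t,i}$ are at most $-c/2$ for large $n$.

If $k=2$, write $x=(x_1,y)$, and write $\Omega$ for $\Omega(l_iz_2)$. The product rule gives a constant $C$, independent of $n$, $t$ and $i$, such that
$$x'\nabla^2(\omega_{l_i}\varphi_t)\,x\le-\Omega^2x_1^2+C|\Omega||x_1||y|+C|y|^2\le(C^2/4+C)|y|^2 .$$
In both cases $f_{t,i}\in\mathcal S\cap\mathcal U$ for large $n$. This gives the required answer, with $E=\{u:\Omega(l_iu)=0\}$.

*Step 4: the limit.* Apply Lemma A.2 starting from $f_0$, with $\alpha2^{-j}$ in place of $\alpha$ at step $j$. The limit $f$ has $R(\beta,f)\ge\sup_Mc_M=V_0$ for almost every $\beta$. It equals $f_0$ on $\{z_2\in E\}$ for a closed set $E$ with $P(Z_2\notin E)\le\alpha$.

On that set $f$ is constant along the lines parallel to $v$, so every $g\in T(\mathcal F,f)$ has $\partial_1^kg\le0$ there. Integrating by parts along these lines shows that $\tilde g=g\,1\{z_2\in E\}$ belongs to $\mathcal G_v$.

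Suppose that $a'h=1$ and $J(h,g)\le\sigma^2/V_v$. Then $h'\Sigma h\le\sigma^2/V_v$, so $|m'h|\le C_1$ for a constant $C_1$ not depending on $\alpha$. Consequently
$$\sigma^2/V_v\le J(h,\tilde g)\le J(h,g)+C_1^2\alpha .$$
Thus $\sigma^2/V(f)\ge\sigma^2/V_v-C_1^2\alpha$. Taking $\alpha$ small proves the theorem. □

## Appendix C. Tangent Cones in One Dimension

From now on $q=1$. Put $A_f=\{z:f^{(k)}(z)=0\}$ and $W(A)=\mathcal V(L(A))$. For an interval $I$, let $m_I$ be the coordinatewise projection of $m$ on $\mathcal P$ in $L^2(I,P_Z)$, and put $\Gamma_I=E[(m-m_I)(m-m_I)'1_I]$. Minimizing first over $g$ and then over $h$ gives
$$W(A)=\sigma^2a'\Big(\Sigma+\sum_{I\text{ piece of }A}\Gamma_I\Big)^{-1}a. \tag{C.1}$$

**Lemma C.1.** *$W(A_f)\le V(f)$ for every $f\in\mathcal F$.*

*Proof.* Let $O=\{z\in(0,1):f^{(k)}(z)<0\}$. Let $\mathcal D$ be the linear space of smooth $g$ whose $k$th derivative has compact support in $O$. Then $\mathcal P\subset\mathcal D\subset T(\mathcal F,f)$. It suffices to show that every $e\in L^2$ orthogonal to $\mathcal D$ is orthogonal to $L(A_f)$.

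Let $\Phi$ be the $k$-fold integral from $0$ of $e$ times the density of $Z$. Orthogonality to $\mathcal P$ shows that $\Phi,\dots,\Phi^{(k-1)}$ vanish at $1$ as well as at $0$. Integration by parts gives $\int\Phi g^{(k)}\,dz=0$ for $g\in\mathcal D$. So $\Phi,\dots,\Phi^{(k-1)}$ vanish on $O$, and by continuity on $\bar O$.

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Hence $e=0$ almost everywhere on $\bar O$. Up to endpoints, the complement of $\bar O$ is the union of the pieces of $A_f$. Their endpoints lie in $\bar O\cup\{0,1\}$, so integration by parts shows that $e$ is orthogonal to $\mathcal P$ on each piece. □

**Lemma C.2.** *$\sup_A|W(A^j)-W(A)|\to0$ as $j\to\infty$, where the supremum is over closed $A\subset[0,1]$.*

*Proof.* Passing from $A$ to $A^j$ either moves the endpoints of a piece inward by at most $2^{-j}$, or deletes a piece of length at most $2^{1-j}$. Since $m$ is Lipschitz, $\operatorname{tr}\Gamma_I\le C|I|^2P(Z\in I)$. The pieces shorter than $\delta$ therefore contribute at most $C\delta^2$ to the sum in (C.1), both before and after the passage. There are at most $1/\delta$ other pieces, and $\Gamma_I$ is uniformly continuous in the endpoints of $I$ when $|I|\ge\delta/2$. Let $j\to\infty$ and then $\delta\to0$. □

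Under Condition 4.1, Lemma 4.1 provides $z_0\in(0,1)$ with $\mu^{(k)}(z_0)<0$. Put $I_r=[z_0-r,z_0+r]$. Let $(h_r,g_r)$ minimize $J$ over $a'h=1$ and $g\in L(I_r)$, and put
$$J_r=J(h_r,g_r),\qquad e_r=m'h_r+g_r,\qquad\delta_r=V_0-W(I_r).$$

**Lemma C.3.** *There is an $r_*>0$ such that the following hold for $0<r\le r_*$.*

*(a) If $g\in C^2$ and $g^{(k)}\le0$ on $I_r$, then $\langle e_r,g\rangle\ge0$. The inequality is strict unless $g^{(k)}\equiv0$ on $I_r$.*

*(b) If $f\in\mathcal F$ and $A_f=I_r$, then $V(f)=W(I_r)$.*

*(c) $\delta_r$ is positive and continuous in $r$. As $r\downarrow0$, $\delta_r\to0$ and $\delta_rJ_r^2/(\sigma^2\|e_r\|^2)\to1$.*

*Proof.* (a) As $r\downarrow0$ we have $\Gamma_{I_r}\to0$, and so $h_r\to h_0$. Thus $e_r^{(k)}<0$ on $I_r$ for small $r$. Also, $e_r$ vanishes off $I_r$ and is orthogonal to $\mathcal P$. It follows that $e_r$ has exactly $k$ zeros in $I_r$, with sign pattern $(+,-)$ if $k=1$ and $(-,+,-)$ if $k=2$. Subtract from $g$ the member of $\mathcal P$ that interpolates it at these zeros. The difference has weakly the same sign pattern, and it vanishes on all of $I_r$ only if $g^{(k)}$ does.

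(b) Put $\Psi=X'h_r+g_r(Z)$. The first order conditions give $E[\Psi g_r(Z)]=0$, and $E[\Psi X'(h-h_r)]=0$ whenever $a'h=1$. Every $g\in T(\mathcal F,f)$ has $g^{(k)}\le0$ on $I_r$, so by (a),
$$E[\Psi\{X'h+g(Z)\}]=J_r+\langle e_r,g\rangle\ge J_r .$$
The Cauchy–Schwarz inequality gives $J(h,g)\ge J_r$, that is, $V(f)\le W(I_r)$. Lemma C.1 gives the reverse inequality.

(c) Put $u=h_r-h_0$. By (A.1), $J_r-J_0=u'\Sigma u+\|e_r\|^2>0$. The condition $E[\Psi X'u]=0$ reads $u'\Sigma u=-\langle e_r,m'u\rangle$, and the right side is at most $C\sqrt r\,|u|\,\|e_r\|$. Hence $J_r-J_0=(1+O(r))\|e_r\|^2$. Now use $\delta_r=\sigma^2(J_r-J_0)/(J_rJ_0)$ and $J_r\to J_0$. Continuity follows from (C.1). □

## Appendix D. Proofs of Theorem 5.1(i) and Theorem 4.1

The next lemma shows that an estimator which nearly attains the bound on the functions with flat set $I_r$ must be biased at nearby parameters.

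**Lemma D.1.** *Let $0<r\le r_*$ and $\zeta\ge0$. Suppose that for each smooth $f\in\mathcal F$ with $A_f=I_r$, we have $R(\beta,f)\le W(I_r)+\zeta$ for almost every $\beta\in B$. Let $f$ be one such function, and let $w$ be smooth with $w^{(k)}\le0$ on a neighborhood of $I_r$. Put*
$$b=\langle e_r,w\rangle/J_r,\qquad s^2=\|w\|^2/\sigma^2,$$
*and fix $x>0$ and $y>s^2/2$. Then for any open $\mathcal U\ni f$, compact cube $Q\subset B$, integers $M,n_0$ and $\varepsilon>0$, there are $n\ge n_0$ and a smooth $\tilde f\in\mathcal F\cap\mathcal U$ such that $A_{\tilde f}=\{z\in I_r:w^{(k)}(z)=0\}$ and*
$$\bar R^Q_{n,M}(\tilde f)>\rho_M(b,W(I_r))-2x\sqrt M-M\Big\{\frac{\zeta e^y}{x^2}+\frac{s^2}{(y-s^2/2)^2}\Big\}-\varepsilon. \tag{D.1}$$

*Proof.* Since $g_r$ agrees with a member of $\mathcal P$ on $I_r$, it is an $L^2$ limit of smooth functions $g$ with $g^{(k)}=0$ near $I_r$. For such a $g$, put
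$$\nu_g=\sigma^2/J(h_r,g),\qquad b_g=\langle m'h_r+g,w\rangle/J(h_r,g).$$
These tend to $W(I_r)$ and $b$ as $g\to g_r$.

Given $g$, choose $c>0$ so small that the following hold for $|t|\le c$:

- $f+tg\in\mathcal U$ and $(f+tg)^{(k)}\le f^{(k)}/2$;
- $Q+th_r\subset B$, and the uniform laws on $Q$ and $Q+th_r$ are within total variation $\varepsilon/(2M)$.

Then $A_{f+tg}=I_r$. For large $n$, all the functions $f_{n,t}=f+tg+w/\sqrt n$ lie in $\mathcal F\cap\mathcal U$ and have the stated flat set. Indeed, $w^{(k)}\le0$ near $I_r$, and elsewhere $f^{(k)}$ is bounded away from zero.

Draw $\beta$ uniformly from $Q$ and, independently, $t$ uniformly from $[-c,c]$. Let $P^0$ and $P^1$ be the joint laws of $(\beta,t)$ and the sample, when the sample is drawn from $(\beta+th_r,f+tg)$ and from $(\beta+th_r,f_{n,t})$ respectively. Define $\hat t$ and $G_n$ as in Lemma A.1, with $h=h_r$.

By the hypothesis, Fubini's theorem, Fatou's lemma and Lemma A.1,
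$$\limsup_nE^0\rho_{M'}(G_n,\nu_g)\le W(I_r)+\zeta\quad\text{for every }M' .$$
Monotonicity of $\rho_{M'}$ gives
$$E^0\rho_{M'}(G_n,\nu_g)\ge\rho_{M'}(0,\nu_g)+\{\rho_{M'}(x,\nu_g)-\rho_{M'}(0,\nu_g)\}P^0(|G_n|>x).$$
Letting $n\to\infty$ and then $M'\to\infty$, we obtain
$$\limsup_nP^0(|G_n|>x)\le\{\zeta+W(I_r)-\nu_g\}/x^2 .$$

Let $\Lambda=\log(dP^1/dP^0)$. Under $P^1$, given $\beta$, $t$ and the covariates, $\Lambda$ is $N(s_n^2/2,s_n^2)$, where $s_n^2=\mathbb P_nw^2/\sigma^2\to s^2$ in probability. We have $P^1(|G_n|>x)\le e^yP^0(|G_n|>x)+P^1(\Lambda>y)$. Chebyshev's inequality therefore yields
$$\limsup_nP^1(|G_n|>x)\le\frac{e^y\{\zeta+W(I_r)-\nu_g\}}{x^2}+\frac{s^2}{(y-s^2/2)^2}.$$

Under $P^1$ the scaled estimation error is $G_n+\xi_n$, where $\xi_n=\sqrt n(\hat t-t)$ converges in law to $N(b_g,\nu_g)$. Moreover,
$$\ell_M(G_n+\xi_n)\ge\ell_M(\xi_n)-2x\sqrt M-M\,1\{|G_n|>x\}.$$
If $g$ was chosen close enough to $g_r$, the risk under $P^1$ thus exceeds the right side of (D.1) by more than $\varepsilon/2$ for large $n$. Removing the shift $th_r$ costs at most $\varepsilon/2$. So $\tilde f=f_{n,t}$ satisfies (D.1) for some $t$. □

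We shall use the following observation twice. If $f\in\mathcal F$ is smooth and $A_f\supset I_r$, then every neighborhood of $f$ contains a smooth member of $\mathcal F$ whose flat set is exactly $I_r$. To get one, subtract from $f$ a small positive multiple of a smooth $\psi$ whose $k$th derivative is nonnegative and vanishes exactly on $I_r$.

*Proof of Theorem 5.1(i).* Let $\mathcal S$ be the set of smooth $f\in\mathcal F$ with $f^{(k)}=0$ near $z_0$. Put $c_M=\rho_M(\sqrt{2K},V_0)$, to be read as $M$ if $K=\infty$. Given a request at $f\in\mathcal S$, choose $b_0>0$, $x>0$ and finite $K_1,K_2$ with
$$b_0^2/2<K_1<K_2<K,\qquad\rho_M(b_0,V_0)-2x\sqrt M>c_M-\varepsilon/2 .$$

By Lemma C.3(c), $\delta_r$ takes all small positive values as $r\downarrow0$. So there are arbitrarily small $r$ with $I_r\subset A_f$ and $\eta(\delta_r)\le e^{-K_2/\delta_r}$. For such an $r$, move $f$ within $\mathcal U$ so that $A_f=I_r$. By Lemma C.3(b) and $\eta$-efficiency, the hypothesis of Lemma D.1 holds with $\zeta=\eta(\delta_r)$.

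Put $w_r=b_0J_re_r/\|e_r\|^2$. There is a smooth $w$ with $w^{(k)}\le0$ near $I_r$, $w^{(k)}=0$ near $z_0$, and $\|w-w_r\|\le r\|w_r\|$. To construct it, approximate $w_r^{(k)}$ in $L^1(I_r)$ by a smooth nonpositive function that vanishes near $z_0$. Integrate $k$ times, matching the initial values of $w_r$ at the left endpoint of $I_r$. Then multiply by a cutoff that equals one near $I_r$ and is supported in a slightly larger interval.

Take $y=K_1/\delta_r$, and let $r\downarrow0$ through the chosen values. By Lemma C.3(c), $b\to b_0$, $\delta_rs^2\to b_0^2$ and $W(I_r)\to V_0$. Hence $y>s^2/2$ eventually, and
$$\zeta e^y\le e^{-(K_2-K_1)/\delta_r}\to0,\qquad\frac{s^2}{(y-s^2/2)^2}=O(\delta_r)\to0 .$$
So for arbitrarily small $r$, Lemma D.1 with $\varepsilon/4$ in place of $\varepsilon$ supplies an answer $\tilde f$ with $A_{\tilde f}\subset I_r$.

Apply Lemma A.2. At step $j$ take $r<1/j$, and let $\mathcal O_j$ be the set of functions whose $k$th derivative is negative on $\{|z-z_0|\ge1/j\}$. The limit has $A_f=\{z_0\}$, so $\Delta(f)=0$ by Lemma C.1. Also $R(\beta,f)\ge\sup_Mc_M=V_0+2K$ for almost every $\beta$.

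If $K=\infty$, then $\limsup_nR_{n,M}(\beta,f)=M$ for all $M$ and almost every $\beta$. For any $C$ we have $R_{n,M}\le C^2+M\,P(\sqrt n|\hat\theta_n-a'\beta|>C)$. Letting $M\to\infty$ shows that the upper limit of this probability is one. □

*Proof of Theorem 4.1.* For $q\ge2$, combine Theorem 4.2 with Lemma 4.1. Let $q=1$, and suppose the conclusion is false. Then, by Lemma C.3, the hypothesis of Lemma D.1 holds with $\zeta=0$ for all $r\le r_*$.

Fix $r_0\in(0,r_*)$. Let $\mathcal S$ be the set of smooth $f\in\mathcal F$ with $f^{(k)}=0$ on a neighborhood of $I_{r_0}$, and put $c_M=M$. Given a request at $f$, take $r\in(r_0,r_*]$, as close to $r_0$ as desired, with $I_r\subset A_f$. Move $f$ within $\mathcal U$ so that $A_f=I_r$.

Let $w$ be smooth, with $w^{(k)}$ nonpositive, zero near $I_{r_0}$, and not identically zero on $I_r$. Lemma C.3(a) gives $b>0$. After multiplying $w$ by a large constant, we have $\rho_M(b,W(I_r))>M-\varepsilon/2$. Since $\zeta=0$, the remaining terms in (D.1) can be made as small as desired by taking $x$ small, $y$ large and a small tolerance. So every request has an answer, with flat set contained in $I_r$.

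Apply Lemma A.2. At step $j$ take $r<r_0+1/j$, and let $\mathcal O_j$ require a negative $k$th derivative on $\{|z-z_0|\ge r_0+1/j\}$. The limit is smooth and has $A_f=I_{r_0}$, so $\Delta(f)=\delta_{r_0}>0$. But $R(\beta,f)=\infty$ for almost every $\beta$, which contradicts our supposition. □

## Appendix E. Proof of Theorem 5.1(ii)

Since $K<\infty$, $\eta$ is positive on $(0,\infty)$. So $H$ is continuous there, and $\limsup_{x\downarrow0}H(x)^2=2K$. Fix $(\beta,f)$.

*Step 1: variances.* On $\mathbb R^p\times S_N$, Assumption 2.1 gives $|h|^2+\|g\|^2\le CJ(h,g)$ and $\sup g^2\le CN^{1/3}\|g\|^2$. Let $\phi$ be a vector of orthonormal basis functions for the space of variables $X'h+g(Z)$. Then $|\phi|^2\le CN^{1/3}$. As usual for series estimators (Newey 1997), it follows that in Frobenius norm
$$E|\mathbb P_N\phi\phi'-I|^2\le E|\phi|^4/N\le CN^{-1/3}.$$
Therefore
$$\mathbb P_N\{X'h+g(Z)\}^2=(1+o_P(1))J(h,g)\quad\text{uniformly on }\mathbb R^p\times S_N. \tag{E.1}$$
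In particular, all the regressions are nonsingular with probability tending to one. The least squares variance formula is
$$\hat W(A)=\frac{(n/N)\,\sigma^2}{\min\{\mathbb P_N(X'h+g(Z))^2:a'h=1,\ g\in S_N\cap L(A)\}} .$$
Off $A$, the space $S_N$ approximates $m$ uniformly. So (E.1) gives $\max_A|\hat W(A)-W(A)|\to0$ in probability, where $A$ ranges over the unions of cells of length $2^{-j_n}$.

*Step 2: biases.* The piecewise linear interpolant $f_N\in S_N$ of $f$ has uniform error $O(N^{-2/3})$. It belongs to $L(A)$ whenever $A$ is such a union of cells and $A\subset A_f$. The vector of weights that $\hat b(A)$ puts on the responses has squared length $\hat W(A)/(n\sigma^2)$. By the Cauchy–Schwarz inequality, the mean of $\sqrt n(\hat b(A)-a'\beta)$ given the covariates is $O_P(n^{-1/6})$, uniformly over these $A\subset A_f$.

*Step 3: the flat set.* In the pilot regression, the fitted values minus $X'\beta+f_{n_1}(Z)$ are the projection of $U+(f-f_{n_1})(Z)$ on a space of dimension $O(n_1^{1/3})$. Their mean square is therefore $O_P(n_1^{-2/3})$. By (E.1) with $N=n_1$, we get $\|\hat f-f\|=O_P(n^{-1/6})$.

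So with probability tending to one, every cell of length $2^{-j_n}$ contained in $A_f$ is accepted into $\hat A$. Now take a fixed dyadic cell not contained in $A_f$. It contains an interval on which $f^{(k)}\le-c<0$. On a cell of length $2^{-j_n}$ inside that interval, the distance from $f$ to $\mathcal P$ is at least $c'2^{-j_n(k+1/2)}\ge c''(\log n)^{-5/2}$. This is seen by integrating against the $k$th derivative of a rescaled nonnegative bump function. That cell is therefore rejected with probability tending to one.

Thus $P(\hat A^j=A_f^j)\to1$ for each fixed $j$. By Lemma C.2 and Step 1,
$$\hat W(\hat A)\to W(A_f),\qquad\hat\Delta\to\Delta_*:=V_0-W(A_f)$$
in probability. Lemma C.1 gives $\Delta_*\ge\Delta(f)$.

*Step 4: conditional laws.* Condition on the pilot sample and on all covariates, and write $E_c$ for the conditional expectation. Then $\hat A$, $\hat\jmath$ and $\hat H=H(\hat\Delta)$ are constants. Put
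$$\xi_0=\sqrt n\{\hat b(\emptyset)-a'\beta\},\qquad\xi_1=\sqrt n\{\hat b(\hat A^{\hat\jmath})-a'\beta\},\qquad D=\xi_0-\xi_1 .$$
These variables are jointly normal. The regressions are nested, so by the Gauss–Markov theorem $D$ is uncorrelated with $\xi_1$ (Hausman 1978), and hence independent of it. Its variance is $\hat W(\emptyset)-\hat W(\hat A^{\hat\jmath})\le\hat\Delta$. If $[D]$ denotes $D$ truncated to $[-\hat H,\hat H]$, then
$$\sqrt n(\hat\theta_n-a'\beta)=\xi_0-[D]=\xi_1+(D-[D]).$$
We have $E_c\ell_M(\cdot)\le\min\{M,E_c(\cdot)^2\}$. So a bound on the conditional second moment, up to $o_P(1)$ and on events of probability tending to one, is a bound on $R$.

*Step 5: the case $\Delta_*>0$.* By Lemma C.2, choose $j_0$ with $W(A_f^{j_0})<W(A_f)+\eta(\Delta_*)/2$. With probability tending to one, $\hat\jmath\le j_0$ and $\hat A^{\hat\jmath}\subset A_f$. By Step 2, $\xi_1$ and $D$ then have conditional means $o_P(1)$.

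For a centered normal $D_0$ with variance at most $\hat\Delta$, the tail bound $P(|D_0|>u)\le e^{-u^2/(2\hat\Delta)}$ gives
$$E(|D_0|-\hat H)_+^2\le\int_0^\infty2u\,e^{-(\hat H^2+u^2)/(2\hat\Delta)}\,du=2\hat\Delta\,e^{-\hat H^2/(2\hat\Delta)}=\eta(\hat\Delta)/2 .$$
The map $D\mapsto D-[D]$ is 1-Lipschitz. Using independence and the definition of $\hat\jmath$, we obtain
$$E_c\,n(\hat\theta_n-a'\beta)^2\le\hat W(\hat A^{\hat\jmath})+\eta(\hat\Delta)/2+o_P(1)\le\hat W(\hat A)+\eta(\hat\Delta)+o_P(1).$$
Since $x-\eta(x)$ is nondecreasing,
$$R(\beta,f)\le V_0-\Delta_*+\eta(\Delta_*)\le V(f)+\eta(\Delta(f))\le V_0 .$$
This case includes every $f$ with $\Delta(f)>0$, so the estimator is $\eta$-efficient.

*Step 6: the case $\Delta_*=0$.* Now $\hat H^2\le2K+o_P(1)$, and $E_c\xi_0=o_P(1)$ by Step 2. Whatever the mean of $D$, independence and the monotonicity of truncation give $\mathrm{Cov}_c(\xi_0,[D])=\mathrm{Cov}_c(D,[D])\ge0$. Hence
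$$E_c(\xi_0-[D])^2\le\hat W(\emptyset)+\hat H^2+o_P(1)\le V_0+2K+o_P(1),$$
and $R(\beta,f)\le V_0+2K$. □
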